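\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Elementary intervals, scrambled $(0,m,s)$-nets, and negative
covariance: a short proof of a theorem of Wiart and Wong}
\author{Claude}
\date{Autonomous unpublished manuscript}

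\begin{document}
\maketitle

\begin{abstract}
Wiart and Wong used computer algebra to prove that the estimator based on a
scrambled $(0,m,s)$-net has variance at most that of the Monte Carlo
estimator, provided that the mean squared Walsh coefficient of the integrand
decays exactly geometrically from one level to the next. We give a short proof
from the definitions. The Walsh variance components of such an integrand are a
nonnegative combination of those of indicator functions of elementary
intervals, and for these indicators the inequality follows at once from the
net property. A different choice of weights proves the two-parameter extension
that Wiart and Wong conjectured. We also prove by hand the beta function
inequality on which their argument rests.
\end{abstract}

\section{Introduction}

\subsection{Background of the Problem}

A standard way to estimate
\[
I(f)=\int_{[0,1)^s}f(\bu)\,d\bu
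\]
is to average $f$ over a scrambled $(0,m,s)$-net in base $b$ \cite{Owen95}.
Owen \cite{Owen97} showed that the variance of this estimator is a weighted
sum of variance components $\sigma_{\bk}^2(f)$, $\bk\in\N^s$. Some of the
weights can exceed their Monte Carlo (MC) counterparts, so the net does worse
than MC for some integrands. Lemieux \cite{Lemieux} approached the comparison
through the covariance of the values of $f$ at two distinct sample points: the
net does no worse than MC exactly when this covariance is not positive.

Wiart and Wong \cite[Theorem 18]{WW} proved that the covariance is not
positive when
\begin{equation}\label{eq:decay}
\sigma_{\bk}^2(f)=\alpha\Big(\frac{b-1}{b}\Big)^{r(\bk)}(bx)^{|\bk|},
\qquad \alpha>0,\quad 0\le x<1/b.
\end{equation}
Here $|\bk|$ is the sum of the coordinates of $\bk$ and $r(\bk)$ is the number
of nonzero coordinates. They compute the Walsh coefficients of the joint
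probability density function (pdf) of two points, which turns the covariance
into a triple binomial sum. Creative telescoping, in a computation of about
thirty hours, gives a recurrence for this sum. They solve the recurrence by
computer, rewrite the solution with incomplete beta functions, and determine
its sign by an induction on $s$ \cite[Theorem 17]{WW}. Koutschan and Wong
\cite{KW} later found faster computer derivations of the same recurrence. We
know of no earlier proof that avoids it.

\subsection{The Use of Elementary Intervals}

Our proof never computes the Walsh coefficients of the joint pdf. It consists
of three observations.
\begin{enumerate}
\item The covariance is a linear function of the numbers $\sigma_{\bk}^2(f)$.
\item The covariance is not positive for the indicator of an elementary
interval, because the net integrates a large interval exactly and never puts
two points in a small one.
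\item By the geometric series, the sequence \eqref{eq:decay} is a nonnegative
combination of the sequences that belong to these indicators.
\end{enumerate}

The first observation is a weak form of Owen's variance formula \cite{Owen97};
see \cite[Chapter 13]{DP} for the Walsh version. The second is equivalent to a
bound on the number of pairs of points that share an elementary interval.
Wiart, Lemieux and Dong counted these pairs \cite[Lemma 3.4]{WLD}, and their
work is the closest to ours in method. They prove negative orthant dependence
by expanding the joint distribution function in terms of the pair counts
\cite[Section 4]{WLD}. What we add is the third observation, a summation by
parts which makes a reduction of this kind available under \eqref{eq:decay}.
We prove all three, quoting only the orthonormality of the Walsh functions.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:cov} proves the
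first two observations. In Section~\ref{sec:decay} we deduce the theorem of
Wiart and Wong, and also their conjecture \cite[Conjecture 20]{WW} that
$(b-1)/b$ in \eqref{eq:decay} may be replaced by any $a\in[0,1]$.
Section~\ref{sec:poly}, which is not needed for these results, proves their
beta function inequality and evaluates their triple sum.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\N=\{0,1,2,\dots\}$, the numbers $b\ge2$ and $m,s\ge1$ are
integers, $n=b^m$, and $0^0=1$. Vectors are compared coordinatewise. Given
random points $\bU_1,\dots,\bU_n$, each uniform on $[0,1)^s$, and
$f\in L^2([0,1)^s)$, put
\[
\hat I_n(f)=\frac1n\sum_{p=1}^n f(\bU_p),\qquad
K(f)=\cov(f(\bU_I),f(\bU_J)).
\]
Here $(I,J)$ is a uniformly chosen ordered pair of distinct indices,
independent of the points. For complex $f$ the second argument of the
covariance is conjugated, and $K(f)$ is real by symmetry. Expanding the
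variance of a sum gives, as in \cite{Lemieux},
\begin{equation}\label{eq:var}
\var(\hat I_n(f))=\var(\hat I_{MC,n}(f))+\frac{n-1}{n}K(f),
\end{equation}
where $\var(\hat I_{MC,n}(f))=\var(f(\bU_1))/n$ is the variance for $n$
independent points.

\subsection{Scrambled $(0,m,s)$-Nets}

For $\bk\in\N^s$, let $\mathcal E_{\bk}$ be the partition of $[0,1)^s$ into
the $b^{|\bk|}$ \emph{elementary intervals}
\[
\prod_{j=1}^s\Big[\frac{a_j}{b^{k_j}},\frac{a_j+1}{b^{k_j}}\Big),
\qquad a_j\in\{0,\dots,b^{k_j}-1\}.
\]
A set of $n$ points is a \emph{$(0,m,s)$-net in base $b$} if, whenever
$|\bk|\le m$, each $E\in\mathcal E_{\bk}$ contains exactly $b^{m-|\bk|}$ of
them. By counting, this is the same as asking that no elementary interval of
volume $b^{-m}$ contain two of the points.

Following \cite{WLD,WW}, let $C_{\bk}=\bigcup_{E\in\mathcal E_{\bk}}E\times E$.
This is the set of pairs $(\bu,\bv)$ such that $u_j$ and $v_j$ share at least
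$k_j$ initial base $b$ digits for every $j$, where expansions are taken to be
finite when possible. Define $D_{\bk}$ in the same way, with ``exactly'' in
place of ``at least''. Two distinct points of a net share fewer than $m$
initial digits in each coordinate, so they form a pair in exactly one
$D_{\bi}$, $\bi\in\N^s$.

\begin{definition}[{\cite[Definition 3]{WW}}]
Random points $\tilde P_n=\{\bU_1,\dots,\bU_n\}$ form a \emph{scrambled
$(0,m,s)$-net in base $b$} if there is a $(0,m,s)$-net
$\{\bV_1,\dots,\bV_n\}$ in base $b$ such that $(\bU_p,\bU_q)$ is uniform on
$D_{\bi}$ whenever $(\bV_p,\bV_q)\in D_{\bi}$.
\end{definition}

From now on, $\hat I_n$ and $K$ refer to such a $\tilde P_n$. Each $\bU_p$ is
uniform, because the volume of $\{\bv:(\bu,\bv)\in D_{\bi}\}$ does not depend
on $\bu$. Moreover, $\tilde P_n$ is almost surely a $(0,m,s)$-net, because
$(\bU_p,\bU_q)$ and $(\bV_p,\bV_q)$ lie in the same sets $C_{\bk}$.

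\subsection{Walsh Functions}

For $l=\lambda_0+\lambda_1b+\cdots\in\N$ and
$u=\xi_1b^{-1}+\xi_2b^{-2}+\cdots\in[0,1)$, written in base $b$, let
\[
\wal_l(u)=e^{2\pi\mathrm{i}(\lambda_0\xi_1+\lambda_1\xi_2+\cdots)/b}.
\]
The products $\wal_{\bl}(\bu)=\prod_j\wal_{l_j}(u_j)$, $\bl\in\N^s$, are
orthonormal in $L^2([0,1)^s)$ \cite[Appendix A]{DP}. We write
$\hat f(\bl)=\langle f,\wal_{\bl}\rangle$ and group the coefficients into
levels:
\[
L_{\bh}=\{\bl\in\N^s:\lfloor b^{h_j-1}\rfloor\le l_j<b^{h_j}
\text{ for all }j\},\qquad
\sigma_{\bh}^2(f)=\sum_{\bl\in L_{\bh}}|\hat f(\bl)|^2 .
\]
The size of a level is
\begin{equation}\label{eq:size}
\#L_{\bh}=\Big(\frac{b-1}{b}\Big)^{r(\bh)}b^{|\bh|}.
\end{equation}

Let $S_{\bk}$ be the space of functions that are constant on each
$E\in\mathcal E_{\bk}$. It has dimension $b^{|\bk|}$, and it contains the
$b^{|\bk|}$ Walsh functions with $l_j<b^{k_j}$ for all $j$. Hence
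\begin{equation}\label{eq:basis}
\{\wal_{\bl}:\bl\in L_{\bh},\ \bh\le\bk\}
\text{ is an orthonormal basis of }S_{\bk}.
\end{equation}

\section{Walsh Decomposition of the Covariance}\label{sec:cov}

We first show that $K(f)$ is linear in the variance components. The values of
the coefficients will play no role.

\begin{lemma}\label{lem:linear}
There are real numbers $\hat\psi_{\bh}$, only finitely many of them nonzero,
such that
\[
K(f)=\sum_{\bh\ne\bzero}\hat\psi_{\bh}\,\sigma_{\bh}^2(f)
\qquad\text{for all } f\in L^2([0,1)^s).
\]
\end{lemma}

\begin{proof}
Adding a constant to $f$ changes neither side, so assume $I(f)=0$. Then
$\sigma_{\bzero}^2(f)=0$ and
$K(f)=\iint\psi(\bu,\bv)f(\bu)\overline{f(\bv)}\,d\bu\,d\bv$, where the joint
pdf $\psi$ of $(\bU_I,\bU_J)$ is an average of $n(n-1)$ densities of the form
$1_{D_{\bi}}/\vol(D_{\bi})$. By inclusion--exclusion,
$1_{D_{\bi}}=\sum_{\be\in\{0,1\}^s}(-1)^{|\be|}1_{C_{\bi+\be}}$, so $\psi$ is
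a finite real linear combination of the functions $1_{C_{\bk}}$. It remains to
note that
\[
\iint_{C_{\bk}}f(\bu)\overline{f(\bv)}\,d\bu\,d\bv
=\sum_{E\in\mathcal E_{\bk}}\Big|\int_Ef\Big|^2
=b^{-|\bk|}\sum_{\bh\le\bk}\sigma_{\bh}^2(f).
\]
For the last equality, compute the squared norm of the projection of $f$ onto
$S_{\bk}$ in the orthonormal basis
$\{b^{|\bk|/2}1_E:E\in\mathcal E_{\bk}\}$ and in the basis \eqref{eq:basis}.
\end{proof}

Next we consider the normalized indicators of the elementary intervals at the
origin,
\[
g_{\bk}=b^{|\bk|}\,1_{E_{\bk}},\qquad E_{\bk}=\prod_{j=1}^s[0,b^{-k_j}).
\]

\begin{lemma}\label{lem:box}
For all $\bh,\bk\in\N^s$,
\[
\sigma_{\bh}^2(g_{\bk})=
\begin{cases}\#L_{\bh}&\text{if }\bh\le\bk,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad
K(g_{\bk})=-\frac{b^{\min(|\bk|,m)}-1}{b^m-1}\le0 .
\]
\end{lemma}

\begin{proof}
The function $g_{\bk}$ lies in $S_{\bk}$, and every member of the basis
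\eqref{eq:basis} equals $1$ on $E_{\bk}$. So $g_{\bk}$ is the sum of the
members of this basis, which gives the first formula.

The variable $g_{\bk}(\bU_1)$ has mean $1$ and variance $b^{|\bk|}-1$. If
$|\bk|\le m$, then $E_{\bk}$ contains exactly $b^{m-|\bk|}$ points of
$\tilde P_n$. Thus $\var(\hat I_n(g_{\bk}))=0$, and \eqref{eq:var} gives
$K(g_{\bk})=-(b^{|\bk|}-1)/(n-1)$. If $|\bk|>m$, then $E_{\bk}$ contains at
most one point. Thus $g_{\bk}(\bU_I)g_{\bk}(\bU_J)=0$ and $K(g_{\bk})=-1$.
\end{proof}

\section{Decay Conditions and Negative Covariance}\label{sec:decay}

We can now prove the main theorem of \cite{WW}, together with an exact value
for the covariance.

\begin{theorem}[{\cite[Theorem 18]{WW}}]\label{thm:main}
Let $\tilde P_n$ be a scrambled $(0,m,s)$-net in base $b$. Suppose that
$f\in L^2([0,1)^s)$ satisfies
\[
\sigma_{\bh}^2(f)=\alpha\Big(\frac{b-1}{b}\Big)^{r(\bh)}(bx)^{|\bh|}
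\qquad\text{for all }\bh\ne\bzero,
\]
where $\alpha>0$ and $0\le x<1/b$. Then
\[
\cov(f(\bU_I),f(\bU_J))
=-\alpha(1-x)^s\sum_{\bk\in\N^s}x^{|\bk|}\,\frac{b^{\min(|\bk|,m)}-1}{b^m-1}
\le0,
\]
and $\var(\hat I_n(f))\le\var(\hat I_{MC,n}(f))$.
\end{theorem}

\begin{proof}
Put $w_{\bk}=\alpha(1-x)^sx^{|\bk|}\ge0$. Summing a geometric series in each
coordinate gives $\sum_{\bk\ge\bh}w_{\bk}=\alpha x^{|\bh|}$. Therefore, by
\eqref{eq:size} and Lemma~\ref{lem:box},
\begin{equation}\label{eq:mix}
\sigma_{\bh}^2(f)=\#L_{\bh}\sum_{\bk\ge\bh}w_{\bk}
=\sum_{\bk\in\N^s}w_{\bk}\,\sigma_{\bh}^2(g_{\bk})
\qquad(\bh\ne\bzero).
\end{equation}
Substituting this into the finite sum of Lemma~\ref{lem:linear} yields
\[
K(f)=\sum_{\bk\in\N^s}w_{\bk}\,K(g_{\bk}).
\]
Now apply Lemma~\ref{lem:box} and \eqref{eq:var}.
\end{proof}

The argument applies whenever \eqref{eq:mix} holds with nonnegative weights.
This gives the following extension, whose case $a\le1$ is
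\cite[Conjecture 20]{WW}.

\begin{theorem}\label{thm:conj}
Let $\tilde P_n$ be a scrambled $(0,m,s)$-net in base $b$. Suppose that
$f\in L^2([0,1)^s)$ satisfies
$\sigma_{\bh}^2(f)=\alpha\,a^{r(\bh)}y^{|\bh|}$ for all $\bh\ne\bzero$, where
$\alpha>0$, $a\ge0$, $0\le y<1$ and $ay\le b-1$. Then
\[
\cov(f(\bU_I),f(\bU_J))\le0\qquad\text{and}\qquad
\var(\hat I_n(f))\le\var(\hat I_{MC,n}(f)).
\]
\end{theorem}

\begin{proof}
Let $\rho_0=1$ and $\rho_i=\frac{ab}{b-1}(y/b)^i$ for $i\ge1$. Since
$\rho_1=ay/(b-1)\le1$, this sequence is nonincreasing with limit $0$. The
weights $w_{\bk}=\alpha\prod_j(\rho_{k_j}-\rho_{k_j+1})$ are therefore
nonnegative, and telescoping gives
$\sum_{\bk\ge\bh}w_{\bk}=\alpha\prod_j\rho_{h_j}$. By \eqref{eq:size}, this
equals $\sigma_{\bh}^2(f)/\#L_{\bh}$ for $\bh\ne\bzero$. So \eqref{eq:mix}
holds, and we conclude as before.
\end{proof}

\section{Replacing the Symbolic Computation}\label{sec:poly}

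The beta function inequality of Wiart and Wong holds for all $x\in[0,1]$, and
also for parameters for which no $(0,m,s)$-net exists. In that range it is not
a consequence of Theorem~\ref{thm:main}, so we prove it separately. For
positive integers $p,q$, the normalized incomplete beta function is the
polynomial
\[
I_z(p,q)=\int_0^zt^{p-1}(1-t)^{q-1}\,dt\Big/\int_0^1t^{p-1}(1-t)^{q-1}\,dt .
\]
We write $c_k=\binom{k+s-1}{k}$, so that $(1-z)^{-s}=\sum_{k\ge0}c_kz^k$.

\begin{theorem}[{\cite[Theorem 17]{WW}}]\label{thm:Q}
For integers $b\ge2$ and $m,s\ge1$, the function
\[
Q_s(b,m,x)=1-b^mI_x(m,s+1)-\Big(\frac{1-x}{1-bx}\Big)^sI_{1-bx}(s+1,m),
\]
extended by continuity to $x=1/b$, equals
\begin{equation}\label{eq:closed}
1-b^m+(1-x)^s\sum_{k=0}^{m-1}c_k\,(b^m-b^k)\,x^k .
\end{equation}
It is not positive for $0\le x\le1$.
\end{theorem}

\begin{proof}
The polynomial $I_{1-z}(s+1,m)$ has degree $m+s$ and is divisible by
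$(1-z)^s$. Write it as $(1-z)^sT(z)$, where $\deg T=m$. The substitution
$t\mapsto1-t$ gives
\[
(1-z)^sT(z)=1-I_z(m,s+1)=1+O(z^m),
\]
so $T(z)=\sum_{k<m}c_kz^k+\tau z^m$ for some constant $\tau$. Now
\[
Q_s(b,m,x)=1-b^m+(1-x)^s\big(b^mT(x)-T(bx)\big).
\]
The terms containing $\tau$ cancel, which leaves \eqref{eq:closed}. The sign
follows from $b^m-b^k\le b^m-1$ and from $(1-x)^s\sum_{k<m}c_kx^k\le1$ on
$[0,1]$.
\end{proof}

In \cite{WW}, computer algebra serves to identify $Q_s(b,m,x)$ with the triple
sum
\[
G_s(x)=\sum_{k=1}^{m+s-1}\sum_{r=1}^s\binom sr\binom{k-1}{r-1}
\frac{b-1}{(-b)^r}\sum_{i=0}^{r-1-\max(k-m,0)}(-b)^i\binom{r-1}{i}(bx)^k .
\]
We have not used this identity, but it too has a short proof.

\begin{proposition}\label{prop:G}
For integers $b\ge2$ and $m,s\ge1$, we have $G_s(x)=Q_s(b,m,x)$.
\end{proposition}

\begin{proof}
Setting $j=r-1-i$ gives
\[
G_s(x)=\frac{1-b}{b}\sum_{r=1}^s\binom sr
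\sum_{\substack{k\ge r,\ 0\le j<r\\ k-j\le m}}
\binom{k-1}{r-1}(bx)^k\binom{r-1}{j}(-b)^{-j}.
\]
Multiply each term by $z^{k-j}$ and drop the condition $k-j\le m$. By the
binomial theorem, the resulting formal power series in $z$ is
\begin{align*}
F(z)&=\frac{1-b}{b}\sum_{r=1}^s\binom sr\Big(\frac{bxz}{1-bxz}\Big)^r
\Big(1-\frac1{bz}\Big)^{r-1}\\
&=\frac{(b-1)z}{1-bz}\bigg[\Big(\frac{1-x}{1-bxz}\Big)^s-1\bigg],
\end{align*}
and $G_s(x)$ is the coefficient of $z^m$ in $F(z)/(1-z)$. Since
$\frac{(b-1)z}{(1-z)(1-bz)}=\sum_{i\ge0}(b^i-1)z^i$, this coefficient is
\[
(1-x)^s\sum_{k=0}^{m}c_k(bx)^k(b^{m-k}-1)-(b^m-1),
\]
which is \eqref{eq:closed}.
\end{proof}

\section{Conclusions and Future Work}

Under the decay condition of Wiart and Wong, the covariance of an integrand is
a nonnegative combination of the covariances of indicators of elementary
intervals. This explains its sign, and shows that the value $a=(b-1)/b$ is not
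essential.

The equality in \eqref{eq:decay} cannot be relaxed to an upper bound. For
$b=s=2$ and $m=1$, the function $g=\wal_{(1,1)}$ takes the same value at both
points of the net, so $K(g)=1$. Yet small multiples of $g$ satisfy the upper
bound whenever $x>0$.

The same example explains why we do not recover the average case statement
\cite[Corollary 19]{WW}, which imposes \eqref{eq:decay} only on the mean $f_0$
of a random integrand $f$. If $f=f_0\pm tg$ with equal probabilities, the
average covariance is $K(f_0)+t^2$, which is positive for large $t$. That
statement therefore needs a different hypothesis. It holds if \eqref{eq:decay}
is imposed on the expected values of $\sigma_{\bk}^2(f)$, as one sees by
taking expectations in Lemma~\ref{lem:linear} and repeating the proof of
Theorem~\ref{thm:main}.

It would be useful to know which integrands from applications satisfy
\eqref{eq:mix} with nonnegative weights.

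\end{document}
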